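\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
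\newtheorem{eg}[thm]{Example}

\title{Inference for LU-identified structural vector autoregressive models with dimension proportional to the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zero restrictions on lag coefficients identify a recursive structural vector autoregressive (SVAR) model with correlated innovations through an LU decomposition. We study inference when the number $k$ of variables may be proportional to the sample size $T$ and the free coefficients are dense. We assume zero mean, a fixed lag order, uniform stability and conditioning, and innovations that are linear in independent, possibly non-Gaussian, variables satisfying a Poincar\'e inequality. The usual LU estimator can have a non-centered limit already when $k^2/T\to\kappa>0$. We construct reweighted instrumental variables estimators of individual structural coefficients and fixed-horizon structural impulse responses. They are $\sqrt T$-consistent and asymptotically normal, with consistently estimable variances, whenever explicit spectral radii stay below one. This allows the number of endogenous regressors in an equation to be proportional to $T$. The constant one cannot be raised: for every $\epsilon>0$, there are classes of models with radius at most $1+\epsilon$ over which no estimator is uniformly $\sqrt T$-consistent. The positive results follow from a central limit theorem for just-identified linear moment equations in high-dimensional time series.
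\end{abstract}

\section{Introduction}
Since \citet{Sims}, dynamic causal effects have commonly been measured with structural vector autoregressive (SVAR) models. The recursive model for a $k$-dimensional series is
\begin{equation}\label{eq:svar}
Y_t=A_0Y_t+\sum_{s=1}^pA_sY_{t-s}+v_t,\quad t\in\Z,
\end{equation}
where $A_0$ is strictly lower triangular. The standard identification theory, such as that of \citet{RWZ}, takes the components of $v_t$ to be uncorrelated. \citet{SF} allow an arbitrary $\Var[v_t]$. They restrict the lag coefficients instead, and recover $Q=(I-A_0)^{-1}$ as the lower factor in the LU decomposition of $k$ columns of the reduced-form coefficient matrix. Their limit theory keeps $k$ fixed. They point out that $k^2p$ is often comparable to $T$ in applications, and ask for a theory covering cases such as $k^2p/T\to\kappa>0$.

Most work on high-dimensional impulse responses relies on sparsity or on a decay condition for the coefficients; see \citet{KPT} and \citet{Cha}. Without such conditions, the finite-sample bias of least squares \citep{Pope} can become a first-order term. The closest earlier work is \citet{MS}, who show this for regressions with many weakly exogenous regressors. They remove the bias by inserting a matrix of lags into the normal equations and tuning it through trace conditions. We take this idea from them. In their model, the regressors are predetermined, the errors are i.i.d., and the errors feed back into an otherwise strictly exogenous design for finitely many periods. They note that rapidly decaying infinite feedback can also be treated. Instrumental variables estimators of growing dimension for independent data are studied by \citet{XWN}.

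The structural problem has further difficulties. Step $j+1$ of the LU decomposition is an instrumental variables regression with $j$ endogenous regressors. If $j$ is proportional to $T$, the matrix to be inverted is not symmetric and is not close to its expectation, so that even its invertibility is at issue. The coefficient vector is not estimated consistently in norm, and residuals do not approximate errors. Moreover, a structural impulse response is an inner product of two such vectors, estimated from the same data with serially correlated errors.

In this study, we solve these problems for zero-mean, uniformly stable and well-conditioned models of fixed lag order, whose innovations are linear in independent variables satisfying a Poincar\'e inequality. We attach to the first $j$ elimination steps an explicit spectral radius $\rho_j$, which is at most a constant multiple of $kp/T$. The results are as follows.
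\begin{itemize}
\item[(i)] If $\rho_j$ stays below one, we obtain asymptotically exact confidence intervals of length $O_p(T^{-1/2})$ for each coefficient of equation $j+1$ and each free entry in column $j$ of $Q$. If $\rho_0$ also stays below one, the same holds for each fixed-horizon response to variable $j$ whose first-order variance does not degenerate (Theorem \ref{thm:svar}).
\item[(ii)] No estimator is uniformly $\sqrt T$-consistent under the condition $\rho_j\le1+\epsilon$, even if the model is Gaussian and $k/T$ is small (Theorem \ref{thm:lower}).
\item[(iii)] When $k^2p/T\to\kappa$, the original LU estimator of a structural coefficient is asymptotically normal around an explicit bias, which need not vanish (Proposition \ref{prop:bias}).
\end{itemize}
Result (i) comes from Theorem \ref{thm:main}, which applies to general just-identified systems with endogenous regressors and serially correlated errors. The main step in its proof is to show that, for the bias-removing weights, the free-probability model of the estimating equations factors into two triangular operators. Both factors are invertible when the radius is below one. The theorems of \citet{BBH} and \citet{BH} then transfer invertibility to the data. Related factorizations were used by \citet{Lehner} to compute norms.

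Section \ref{sec:model} gives the model and an example. Section \ref{sec:inference} defines the estimators and states the results, which are proved in Section \ref{sec:proofs}. The Appendix states the results that we quote from probability theory.

\section{SVAR models}\label{sec:model}
\subsection{Model setup}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $A=(A_1,\ldots,A_p)$ and $X_{t-1}=(Y_{t-1}^\top,\ldots,Y_{t-p}^\top)^\top$. The reduced form of \eqref{eq:svar} is
\[
Y_t=BX_{t-1}+e_t,\qquad B=QA,\quad e_t=Qv_t.
\]
Let $\Lambda$ be its companion matrix and $\Psi_h$ the leading $k\times k$ block of $\Lambda^h$. The structural impulse response, or total effect of $Y_{j,t}$ on $Y_{i,t+h}$, is $(\Psi_hQ)_{ij}$.

We observe the stationary solution at times $1-p,\ldots,T+h$. The model may change with $T$, while $p$, $h$ and the constants $C_0$, $C_1$, $\delta$ below are fixed. Since our limits hold along every such sequence of models, they are uniform.

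\begin{assumption}\label{as:model}
\begin{itemize}
\item[(i)] The vectors $\varepsilon_t\in\R^q$, $q\le C_0T$, are i.i.d. Their components are independent, have mean zero and variance one, and satisfy $\Var[f(\varepsilon_{t,l})]\le C_0\E[f'(\varepsilon_{t,l})^2]$ for smooth $f$.
\item[(ii)] $e_t=\Omega\varepsilon_t$, and the eigenvalues of $\Omega\Omega^\top$ lie in $[1/C_0,C_0]$.
\item[(iii)] $\|\Lambda^l\|\le C_0e^{-l/C_0}$ for all $l\ge0$.
\end{itemize}
\end{assumption}
The Poincar\'e inequality in (i) holds for Gaussian, Laplace and all other log-concave laws. As $\Omega$ may be dense and $q$ may exceed $k$, contemporaneous confounding is allowed. For a given $j\in\{0,\ldots,k\}$, we need the restrictions of \citet{SF} on $j$ columns only.

\begin{assumption}\label{as:zero}
There are known distinct indices $n_1,\ldots,n_j$ such that the $(i,n_l)$ entry of $A$ is zero for all $l\le j$ and $i>l$. The matrix $(B_{i,n_l})_{i,l\le j}$ has an inverse of norm at most $C_0$.
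\end{assumption}

Let $X_t^{(j)}$ be obtained from $X_{t-1}$ by replacing coordinate $n_l$ with $Y_{l,t}$ for $l\le j$, and put $M_j=\E[X_{t-1}X_t^{(j)\top}]$. Below, $c$ and $C$ denote positive constants that do not depend on $T$.

\begin{lem}\label{lem:iv}
Under Assumptions \ref{as:model} and \ref{as:zero}, $\|M_j^{-1}\|\le C$ and
\begin{equation}\label{eq:iv}
Y_t=\Theta_jX_t^{(j)}+u_t^{(j)},
\end{equation}
where $u_t^{(j)}$ is the image of $e_t$ under a matrix of norm at most $C$. For $j<k$, row $j+1$ of \eqref{eq:iv} is row $j+1$ of \eqref{eq:svar}. For $j\ge1$, column $n_j$ of $\Theta_j$ is column $j$ of $Q$.
\end{lem}

Estimating row $j+1$ of \eqref{eq:iv} with instruments $X_{t-1}$ reproduces the LU estimator. Indeed, both procedures subtract from row $j+1$ of the least squares estimate of $B$ the combination of its first $j$ rows that clears columns $n_1,\ldots,n_j$.

\subsection{A motivational example}
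\begin{eg}\label{eg:bias}
Let $p=1$, $n_l=l$, $A_0=O$ and $A_1=\diag(b,-b,b,\ldots,b)$, where $0<b<1$. Let $v_t$ be Gaussian with unit variances, correlation $\varrho\in(-1,1)$ between its first two components, and no other correlation. For fixed $k$, the LU estimator satisfies $\sqrt T(\hat A_0)_{21}\to^dN(0,\sigma_0^2)$, with $\sigma_0^2$ independent of $k$. If $k^2/T\to\kappa$, Proposition \ref{prop:bias} gives instead
\[
\sqrt T(\hat A_0)_{21}\to^dN\left(-\frac{4\sqrt\kappa\,\varrho b^2}{(1+b^2)^2-\varrho^2(1-b^2)^2},\ \sigma_0^2\right).
\]
Thus, adding $k-2$ unrelated series makes confounding appear as a contemporaneous effect.
\end{eg}

\section{Statistical inference for large SVAR models}\label{sec:inference}
\subsection{Reweighted moment equations}
Consider a fixed number $m$ of equations
\[
y_{t\alpha}=w_{t\alpha}^\top\theta+u_{t\alpha},\quad t=1,\ldots,T,\quad\alpha=1,\ldots,m,
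\]
with regressors $w_{t\alpha}\in\R^r$ and instruments $z_{t\alpha}\in\R^r$. Put $M=\sum_\alpha\E[z_{t\alpha}w_{t\alpha}^\top]$.

\begin{assumption}\label{as:mom}
Assumption \ref{as:model}-(i) holds, together with the following.
\begin{itemize}
\item[(i)] Each of $z_{t\alpha}$, $w_{t\alpha}$ and $u_{t\alpha}$ has the form $\sum_{l\in\Z}D_l\varepsilon_{t-l}$ with $\|D_l\|\le C_1e^{-|l|/C_1}$.
\item[(ii)] No scalar $\varepsilon_{s,l}$ enters both $z_{t\alpha}$ and $u_{t\alpha}$ for the same $(t,\alpha)$.
\item[(iii)] $r\le C_1T$ and $\|M^{-1}\|\le C_1$.
\end{itemize}
\end{assumption}

A lag index is a triple $\nu=(l,\alpha,\beta)\in\Z\times\{1,\ldots,m\}^2$, and $|\nu|=|l|$. For processes $\xi$ and $\eta$, let $\Gamma^{\xi\eta}_\nu=\E[\xi_{l\alpha}\eta_{0\beta}^\top]$. We define $\rho$ as the spectral radius, on $\ell^2$, of the matrix
\begin{equation}\label{eq:K}
K_{\nu\mu}=\frac1T\tr\left\{M^{-1}\Gamma^{zz}_\nu M^{-\top}(\Gamma^{ww}_\mu)^\top\right\}.
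\end{equation}
Its entries are bounded by $C(r/T)e^{-c(|\nu|+|\mu|)}$, so $\rho\le Cr/T$. For least squares with independent observations, $\rho=r/T$. In general, $\rho$ also reflects persistence and the strength of the instruments.

Let $Z$, $W$, $y$ and $u$ have rows $z_{t\alpha}^\top$, $w_{t\alpha}^\top$, $y_{t\alpha}$ and $u_{t\alpha}$, each divided by $\sqrt T$. For $\nu=(l,\alpha,\beta)$, let $S_\nu$ be the $mT\times mT$ matrix with ones at the positions $((t+l,\alpha),(t,\beta))$ and zeros elsewhere. For a sequence $d$ and a matrix $P$, put
\[
S(d)=\sum_\nu d_\nu S_\nu,\qquad \av{P}_\nu=T^{-1}\tr(S_\nu^\top P).
\]
We introduce the following matrix and the blocks of its inverse:
\[
\cL(d)=\begin{pmatrix}O&Z^\top\\W&S(d)-I\end{pmatrix},\qquad
\cL(d)^{-1}=\begin{pmatrix}G&U\\V&-N\end{pmatrix}.
\]
Let $\hat\theta(d)=Uy$. If $I-S(d)$ is invertible, then
\[
\hat\theta(d)=\{Z^\top(I-S(d))^{-1}W\}^{-1}Z^\top(I-S(d))^{-1}y,
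\]
so $\hat\theta(0)$ is the ordinary instrumental variables estimator. In every case, $UW=I$, $NW=O$ and $Z^\top N=O$. Hence, $\hat\theta(d)-\theta=Uu$ and $Ny=Nu$.

The weights that remove the bias turn out to be
\[
d^*_\nu=T^{-1}\E[w_{l\alpha}^\top M^{-1}z_{0\beta}],\qquad\text{that is,}\quad S(d^*)=\E[WM^{-1}Z^\top].
\]
To estimate them, let $L=\lceil\log^2T\rceil$, and let $\mathcal D$ be the set of $d$ supported on $|\nu|\le L$ with $\sum_\nu|d_\nu|\le\log T$. Choose a measurable minimizer $\hat d$ of
\begin{equation}\label{eq:crit}
\max_{|\nu|\le2L}|\av{N(d)-I}_\nu|\quad\text{over}\quad\{d\in\mathcal D:\|\cL(d)^{-1}\|\le\log T\},
\end{equation}
and put $\hat\theta=\hat\theta(\hat d)$. If this set is empty, the estimators are defined arbitrarily.

Fix a deterministic unit vector $a\in\R^r$. At $d=\hat d$, let $g=U^\top a$ and $\hat u=Ny$. For $|\mu|,|\nu|\le L$, define
\begin{gather*}
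s^{gg}_\nu=g^\top S_\nu g,\qquad s^{uu}_\nu=\hat u^\top S_\nu\hat u,\qquad s^{ug}_\nu=\hat u^\top S_\nu g,\\
J_{\mu\nu}=\av{NS_\nu N^\top}_\mu,\qquad \tilde J_{\mu\nu}=\av{NS_\nu^\top N}_\mu.
\end{gather*}
With $P^\dagger=(P^\top P+T^{-1/2}I)^{-1}P^\top$, the variance estimator is
\[
\hat\sigma^2=(s^{gg})^\top J^\dagger s^{uu}+(s^{ug})^\top\tilde J^\dagger s^{ug}.
\]
Finally, let $\sigma_{0T}^2=\Var[T^{-1/2}\sum_{t,\alpha}a^\top M^{-1}z_{t\alpha}u_{t\alpha}]$ be the usual first-order variance.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{as:mom} holds and that $\rho\le1-\delta$ for a fixed $\delta>0$. There are numbers $\sigma_T^2\ge0$ with $\sigma_{0T}^2-o(1)\le\sigma_T^2\le C$ such that $\hat\sigma^2-\sigma_T^2\to^p0$ and
\[
\E\exp\{\mathrm ix\sqrt T\,a^\top(\hat\theta-\theta)\}-\exp(-\sigma_T^2x^2/2)\to0,\quad x\in\R.
\]
In particular, $\sqrt Ta^\top(\hat\theta-\theta)=O_p(1)$. If $\liminf_T\sigma_{0T}>0$, then
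\begin{equation}\label{eq:t}
\sqrt T\,a^\top(\hat\theta-\theta)/\hat\sigma\to^dN(0,1).
\end{equation}
\end{thm}

\subsection{Estimation of the coefficient matrices and impulse responses}
Each row $i>j$ of \eqref{eq:iv} is a system with $m=1$,
\begin{equation}\label{eq:sys1}
y_t=Y_{i,t},\qquad w_t=X_t^{(j)},\qquad z_t=X_{t-1}.
\end{equation}
Its radius does not depend on $i$, and we denote it by $\rho_j$. For $i=j+1$, the vector $\theta$ lists the unrestricted coefficients of structural equation $j+1$. For $j\ge1$, we have $\theta_{n_j}=Q_{ij}$.

For a horizon $h\ge1$, any $i$, and $j\ge1$, let $\pi^\top$ and $\psi^\top$ be the $i$th rows of $\Lambda^h$ and $\Psi_h$. We take $m=2$ and, with semicolons denoting vertical stacking, $\theta=(\pi;\Theta_j^\top\psi)\in\R^{2kp}$ and
\begin{equation}\label{eq:sys2}
\begin{aligned}
y_{t1}&=Y_{i,t+h-1},& w_{t1}&=(X_{t-1};0),& z_{t1}&=(X_{t-1};0),\\
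y_{t2}&=0,& w_{t2}&=(-Y_t;0;X_t^{(j)}),& z_{t2}&=(0;X_{t-1}).
\end{aligned}
\end{equation}
By Lemma \ref{lem:iv}, $\theta_{kp+n_j}=(\Psi_hQ)_{ij}$.

\begin{thm}\label{thm:svar}
Suppose that Assumptions \ref{as:model} and \ref{as:zero} hold, and fix $\delta>0$.
\begin{itemize}
\item[(i)] If $\rho_j\le1-\delta$, then \eqref{eq:t} holds for the system \eqref{eq:sys1} and every unit vector $a$.
\item[(ii)] If $\max(\rho_0,\rho_j)\le1-\delta$, then the conclusions of Theorem \ref{thm:main} hold for \eqref{eq:sys2}. The estimator of $(\Psi_hQ)_{ij}$ is thus $\sqrt T$-consistent, and it satisfies \eqref{eq:t} if $\liminf_T\sigma_{0T}>0$.
\item[(iii)] There is $c_0>0$, depending only on $C_0$ and $p$, such that $k\le c_0T$ implies $\max(\rho_0,\rho_j)\le1/2$.
\end{itemize}
\end{thm}

\subsection{The unweighted estimator and sharpness of the threshold}
\begin{prop}\label{prop:bias}
Suppose that Assumption \ref{as:mom} holds and $r^2=O(T)$. Then $\sigma_T^2-\sigma_{0T}^2\to0$ and
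\[
\sqrt T\,a^\top\{\hat\theta(0)-\hat\theta\}=-\sqrt T\sum_\nu d_\nu^*\,a^\top M^{-1}\Gamma^{zu}_\nu+o_p(1).
\]
\end{prop}

\begin{thm}\label{thm:lower}
For every $\epsilon\in(0,1)$, there are a constant $C_0$, indices $j=j_T$, and classes $\mathcal P_T$ of Gaussian models with $p=1$ that have the following properties. For large $T$, every member satisfies Assumptions \ref{as:model} and \ref{as:zero}, $k\le\epsilon T$ and $\rho_j\le1+\epsilon$. For every $x>0$,
\[
\liminf_{T\to\infty}\ \inf_{\hat\tau}\ \sup_{\Prob\in\mathcal P_T}\Prob\left(\sqrt T\,|\hat\tau-(A_0)_{j+1,j}|>x\right)\ge\frac14,
\]
where the infimum is over all estimators based on $Y_0,\ldots,Y_T$.
\end{thm}

\begin{rem}
The threshold is sharp in the worst-case sense of Theorem \ref{thm:lower}. We do not claim that inference fails at every model with $\rho_j>1$. Other instruments may give a smaller radius, and Theorem \ref{thm:main} then applies to them. Our assumptions exclude an unknown mean, unit roots, growing lag orders, and factors that make $\|\Var[e_t]\|$ diverge. The problem \eqref{eq:crit} has $O(\log^2T)$ unknowns but is not convex. We make no claim about its running time or about finite-sample accuracy.
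\end{rem}

\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}
Through Section \ref{sec:clt}, the hypotheses of Theorem \ref{thm:main} are in force and $T$ is large. The letter $i$ indexes the scalars $\varepsilon_i=\varepsilon_{s,l}$, and $\partial_i=\partial/\partial\varepsilon_i$. Let $\zeta_{t\alpha}=a^\top M^{-1}z_{t\alpha}$, with data vector $\zeta=ZM^{-\top}a$. Write $Z=\sum_i\varepsilon_iZ_i$, and define $W_i$, $u_i$ and $\zeta_i$ similarly.

Let $\xi_i$ and $\eta_i$ be any two of these four families. Comparing entries shows that, for matrices $P$ of the appropriate sizes,
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_i\xi_i^\top P\eta_i=\sum_\nu\av{P}_\nu\Gamma_\nu^{\xi\eta},\qquad
\sum_i\xi_iP\eta_i^\top=\frac1T\sum_\nu\tr(P^\top\Gamma_\nu^{\xi\eta})S_\nu,\\
\sum_i\xi_iP\eta_i=\frac1T\sum_\nu S_\nu P^\top\Gamma_\nu^{\xi\eta}.
\end{gathered}
\end{equation}
These are algebraic identities, so $P$ may be random. We call the third a \emph{crossing sum}. Its norm is at most $C\|P\|/T$, because $\|\Gamma_\nu^{\xi\eta}\|\le Ce^{-c|\nu|}$. Put
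\[
\cA_i=\begin{pmatrix}O&Z_i^\top\\W_i&O\end{pmatrix},\quad
\cM=\begin{pmatrix}M^{-1}&O\\O&-I\end{pmatrix},\quad
\cS[P]=\sum_i\cA_i\diag(P_{11},P_{22})\cA_i,
\]
and $\ba=(a;0)$, $\bu=(0;u)$, $\bu_i=(0;u_i)$. Let $\varpi_i$ be the sum of the singular values of $\cA_i$. The geometric decay of the filters, \eqref{eq:sums}, and $q,r\le CT$ give
\begin{equation}\label{eq:bounds}
\begin{gathered}
\varpi_i+|u_i|+|\zeta_i|\le CT^{-1/2},\qquad\textstyle\sum_i\varpi_i^2\le CT,\\
\textstyle\|\sum_i\cA_i\cA_i^\top\|+\|\sum_i\cA_i^\top\cA_i\|+\sum_i(|u_i|^2+|\zeta_i|^2)\le C,\\
\textstyle\|\sum_ix_i\cA_i\|_F+|\sum_ix_iu_i|\le CT^{-1/2}|x|,\quad x\in\ell^2.
\end{gathered}
\end{equation}
Assumption \ref{as:mom}-(ii) gives $Z_i^\top u_i=0$ for every $i$.

We write $\xi\prec b$, or $\xi=O_\prec(b)$, if the $L^n$ norm of $\|\xi\|$ is at most $C_{n,\epsilon}T^\epsilon b$ for all $n\ge1$ and $\epsilon>0$. Such bounds will be uniform in all deterministic indices and vectors. They can be multiplied and summed by the H\"older and Minkowski inequalities.

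For a smooth $f$ of one variable, $\E[\varepsilon_if]-\E f'$ is the covariance of $\varepsilon_i$ and $f-\varepsilon_i\E f'$. Two applications of the Poincar\'e inequality bound it by $C_0\|f''\|_{L^2}$. By conditioning, a smooth function of all the variables satisfies
\begin{equation}\label{eq:stein}
|\E[\varepsilon_if]-\E[\partial_if]|\le C_0\|\partial_i^2f\|_{L^2}.
\end{equation}

Consider $\cL=\cL^0+\lambda\sum_i\varepsilon_i\cA_i$, where $\lambda\in[0,1]$ and $\cL^0$ is deterministic and block diagonal with $\|\cL^0\|\le T$. Let $\varphi$ be a smooth odd function equal to $1/x$ for $|x|\ge\log^{-2}T$, bounded together with its first three derivatives by powers of $\log T$. Define $\cG$ by applying $\varphi$ to the singular values of $\cL^\top$. Then $\cG$ is a block of $\varphi$ evaluated at the symmetric dilation of $\cL$. It is therefore Lipschitz in $\cL$ for the Frobenius norm, with constant $\sup|\varphi'|$, and its second derivatives in $\cL$ are bounded by a power of $T$. We keep the names $G,U,V,-N$ for its blocks, and a bar denotes expectation.

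Call $\cL$ \emph{regular} if its smallest singular value satisfies $\E s_{\min}(\cL)\ge1/(2\log T)$. Since $s_{\min}(\cL)$ is $CT^{-1/2}$-Lipschitz in $\varepsilon$, Proposition \ref{prop:conc} then gives $s_{\min}(\cL)>\log^{-2}T$ outside an event of probability $\exp(-T^{1/3})$. Off this event, $\cG=\cL^{-1}$ and $\partial_i\cG=-\lambda\cG\cA_i\cG$. By the polynomial bounds above, the event contributes less than any power of $T$ to every moment below, and we do not display these contributions.

A \emph{product vector} is obtained by applying a bounded number of factors $\cG$, $\cG^\top$ and bounded deterministic matrices to $\bu$ or to a deterministic unit vector. For product vectors $f_1,f_2$ and deterministic $P$, Proposition \ref{prop:conc} and the last line of \eqref{eq:bounds} give
\begin{equation}\label{eq:conc}
f_1^\top f_2-\E[f_1^\top f_2]\prec T^{-1/2},\qquad\tr\{P(\cG-\bar\cG)\}\prec T^{-1/2}\|P\|_F.
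\end{equation}
Let $\cL$ be regular and $f$ a product vector. Each term of $\partial_i^2f$ contains two factors among $\cA_i,\cA_i^\top,\bu_i$. Bounding the left one by $CT^{-1/2}$ and summing over the right one by \eqref{eq:bounds}, we get $\sum_i|\partial_i^2f|^2\prec T^{-1}$. Hence, \eqref{eq:stein} and the Cauchy--Schwarz inequality give, for $\eta=\sum_i\varepsilon_i\eta_i$ with $\sum_i|\eta_i|^2\le C$,
\begin{equation}\label{eq:ibp}
\E[\eta^\top f]=\sum_i\E[\eta_i^\top\partial_if]+O_\prec(T^{-1/2}).
\end{equation}

\subsection{Invertibility and estimation of the weights}
Define $\cL_\lambda=\cM^{-1}+\lambda^2\cS[\cM]+\lambda\sum_i\varepsilon_i\cA_i$. Since $\cS[\cM]=\diag(-M,S(d^*))$, we have $\cL_1=\cL(d^*)$. Let $\ell_i$ be the creation operators on the full Fock space, so that $\ell_i^*\ell_{i'}=1_{\{i=i'\}}$, and put
\[
\cV_1=\sum_i\cM\cA_i\otimes\ell_i,\qquad\cV_2=\sum_i\cA_i\cM\otimes\ell_i^*.
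\]
We identify a matrix $P$ with $P\otimes1$.

\begin{lem}\label{lem:inv}
It holds that
\begin{equation}\label{eq:decay}
\|\cV_1^n\|+\|\cV_2^n\|\le Ce^{-cn},\quad n\ge0.
\end{equation}
Furthermore, \eqref{eq:decay} implies that $\cL_\lambda$ is regular and $\Prob(s_{\min}(\cL_\lambda)<c)\le\exp(-T^{1/3})$ for every $\lambda\in[0,1]$.
\end{lem}
\begin{proof}
For $P=\diag(P_1,P_2)$, we have
\begin{align*}
\Phi_1(P):=\cV_1^*P\cV_1&=\diag\Big(\sum_iW_i^\top P_2W_i,\ \sum_iZ_iM^{-\top}P_1M^{-1}Z_i^\top\Big),\\
\Phi_2(P):=\cV_2P\cV_2^*&=\diag\Big(\sum_iZ_i^\top P_2Z_i,\ \sum_iW_iM^{-1}P_1M^{-\top}W_i^\top\Big).
\end{align*}
Thus, $\|\cV_b^n\|^2=\|\Phi_b^n(I)\|$ for $b=1,2$. Let $x^{(n)}$ be the sequence of averages $\av{\cdot}_\nu$ of the lower block of $\Phi_1^n(I)$, and let $\Pi=\diag((1-|\nu|/T)_+)$. By \eqref{eq:sums},
\[
x^{(n+2)}=\Pi Kx^{(n)},\qquad\|\Phi_1^{n+2}(I)\|\le C(|x^{(n)}|+|x^{(n+1)}|),
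\]
and $|x^{(0)}|+|x^{(1)}|\le C$. The same holds for $\Phi_2$ with $K^\top$ in place of $K$.

The spectral radius is continuous on compact operators. Hence, the matrices with entries bounded by $Ce^{-c(|\nu|+|\mu|)}$ and radius at most $1-\delta$ form a norm-compact set. A finite covering gives one $n_0$ such that $\|K^{n_0}\|\le1/4$ on this set. As $\|\Pi K-K\|\le C/T$, we get $\|(\Pi K)^{n_0}\|\le1/2$, and likewise for $K^\top$. This proves \eqref{eq:decay}.

The free model of $\cL_\lambda$ factors as
\[
\cM^{-1}+\lambda^2\cS[\cM]+\lambda\sum_i\cA_i\otimes(\ell_i+\ell_i^*)=(1+\lambda\cV_2)\,\cM^{-1}\,(1+\lambda\cV_1).
\]
By \eqref{eq:decay} and the Neumann series, its inverse has norm at most $C$. The case $\lambda=0$ of the lemma is trivial. For $\lambda>0$, apply Proposition \ref{prop:free} to the symmetric dilation of $\cL_\lambda/\lambda$, after dropping the exponentially small terms involving $\varepsilon_s$ with $|s|>2T$. By \eqref{eq:bounds} and the exponential tails of $\varepsilon_i$, its parameters satisfy $\varsigma\le C$, $v\le CT^{-1/2}$ and $\bar R\le CT^{-1/2}\log T$. Also, $\varsigma^2\ge\|\sum_iZ_i^\top W_i\|=\|M\|\ge c$. Thus, $s_{\min}(\cL_\lambda)$ is bounded below with probability tending to one, uniformly in $\lambda$. Proposition \ref{prop:conc} gives the tail bound.
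\end{proof}

From now on, the condition on $\rho$ is used only through \eqref{eq:decay}. The next lemma is an approximate matrix Dyson equation, in the spirit of \citet{HT}.

\begin{lem}\label{lem:dyson}
Let $\cL$ be regular and $\cH=\cL^0-\lambda^2\cS[\bar\cG]$. Then $\bar\cG\cH=I+\cR$, where $\cR\prec T^{-1/2}$ and $\tr(P\cR)\prec\|P\|$ for every block-diagonal $P$.
\end{lem}
\begin{proof}
By \eqref{eq:sums} and \eqref{eq:conc}, $\sum_i\cA_i\cG\cA_i=\cS[\bar\cG]+O_\prec(T^{-1})$; the off-diagonal blocks are crossing sums. Expand $I=\E[\cG\cL]$. For unit vectors $b_1,b_2$, use \eqref{eq:ibp} with $f=\cG^\top b_1$ and $\eta_i=\cA_ib_2$. This gives $\cR\prec T^{-1/2}$. It follows that $\cH^{-1}=(I+\cR)^{-1}\bar\cG$ exists and that
\[
b_1^\top(\cG-\cH^{-1})b_2\prec T^{-1/2}.
\]
For $\|P\|\le1$, apply \eqref{eq:stein} directly to $\tr(P\cG\cA_i)$ to obtain
\[
\tr(P\cR)\prec1+\sum_i\|\tr(P\cG\cA_i\cG\cA_i\cG\cA_i)\|_{L^2}.
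\]
Insert the singular value decomposition of $\cA_i$. Replacing each $\cG$ by $\cH^{-1}$ then changes the $i$th trace by $O_\prec(\varpi_i^3T^{-1/2})$. After the replacement the trace is zero, because $P$ and $\cH^{-1}$ preserve the two blocks and each of the three factors $\cA_i$ exchanges them. Finally, $\sum_i\varpi_i^3\le CT^{1/2}$.
\end{proof}

\begin{lem}\label{lem:local}
At $d=d^*$, let $\omega=\cG\bu=(Uu;-\hat u)$ and $\chi=\sum_i\cA_i\cG\bu_i$. For deterministic unit vectors $b_1,b_2$,
\[
b_1^\top(\cG-\cM)b_2\prec T^{-1/2},\quad b_1^\top\omega\prec T^{-1/2},\quad\av{N-I}_\nu\prec T^{-1},\quad\chi\prec T^{-1}.
\]
\end{lem}
\begin{proof}
Let $\cB(P)=\cM\cS[P]\cM$, which is block diagonal. For block-diagonal $P$,
\[
\cB^n(P)=\cM\cV_2^n\cM^{-1}P\cM^{-1}\cV_1^n\cM.
\]
By \eqref{eq:decay}, $1-\lambda^2\cB$ therefore has a uniformly bounded inverse for the operator norm. Let $\Delta_\lambda=\bar\cG-\cM$, computed for $\cL_\lambda$. Lemma \ref{lem:dyson} gives
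\[
(1-\lambda^2\cB)\Delta_\lambda=\lambda^2\Delta_\lambda\cS[\Delta_\lambda]\cM+\cR\cM.
\]
Thus, $\|\Delta_\lambda\|\le C\|\Delta_\lambda\|^2+O_\prec(T^{-1/2})$. Since $\Delta_0=0$ and $\Delta_\lambda$ is continuous in $\lambda$, we get $\Delta_1\prec T^{-1/2}$. With \eqref{eq:conc}, this proves the first bound.

At $\lambda=1$, the trace bound in Lemma \ref{lem:dyson} and \eqref{eq:sums} give $\cS[\cR\cM]\prec T^{-1}$. Hence,
\[
\Delta_1-\cR\cM=(1-\cB)^{-1}\{\cB(\cR\cM)+\Delta_1\cS[\Delta_1]\cM\}\prec T^{-1}.
\]
Using the trace bound again, $\av{\bar N-I}_\nu\prec T^{-1}$. The third bound follows from \eqref{eq:conc}.

As $Z_i^\top u_i=0$, the upper block of $\chi$ is $-\sum_\nu\av{N-I}_\nu\Gamma^{zu}_\nu$. Its lower block is the crossing sum $\sum_iW_iUu_i$. This proves the fourth bound. Finally, \eqref{eq:ibp} gives $\E[b_1^\top\omega]=-\E[b_1^\top\cG\chi]+O_\prec(T^{-1/2})$, and \eqref{eq:conc} gives the second bound.
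\end{proof}

\begin{lem}\label{lem:d}
With probability tending to one, $\hat d$ exists and $\sum_\nu|\hat d_\nu-d^*_\nu|\le T^{-3/4}$.
\end{lem}
\begin{proof}
In this proof, $\approx$ means equality up to $T^{-0.9}$ times a power of $\log T$. Since $|d^*_\nu|\le Ce^{-c|\nu|}$, truncation at lag $L$ changes $d^*$ by less than any power of $T$. By Lemmas \ref{lem:inv} and \ref{lem:local}, with probability tending to one the truncated sequence is feasible and has criterion $\approx0$. The criterion at $\hat d$ is then also $\approx0$.

Take a $T^{-2}$-net of $\mathcal D$ in $\ell^1$ with at most $\exp(C\log^3T)$ points. We use the exponential bound of Proposition \ref{prop:conc} and a union bound. With probability tending to one, at every net point, $s_{\min}(\cL(d))$ is within $T^{-1/4}$ of its mean and each $\av{N(d)}_\nu$, $|\nu|\le2L$, is within $T^{-0.9}$ of its mean. The net point $d$ nearest to $\hat d$ then has two deterministic properties: $\cL(d)$ is regular, and $\av{\bar N-I}_\nu\approx0$ for $|\nu|\le2L$. It suffices to show that these force $d\approx d^*$.

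Apply Lemma \ref{lem:dyson} to $\cL(d)$. We have $\cH_{11}=\sum_\nu\av{\bar N}_\nu\Gamma^{zw}_\nu\approx M$, so $\bar G\approx(I+\cR_{11})M^{-1}$. The trace bound and \eqref{eq:sums} give $\sum_iW_i\bar GZ_i^\top\approx S(d^*)$. Thus, $\cH_{22}\approx S(d-d^*)-I$, and
\[
\bar N-\bar NS(d-d^*)\approx I+\cR_{22}.
\]
Taking averages, we get $\sum_{|\mu|\le L}(d_\mu-d_\mu^*)\av{\bar NS_\mu}_\nu\approx0$ for $|\nu|\le L$. The matrix $S_\nu S_\mu^\top$ is zero or differs in at most $2L$ entries from some $S_{\nu'}$ with $|\nu'|\le2L$. Hence, $\av{\bar NS_\mu}_\nu\approx\av{S_\mu}_\nu\approx1_{\{\mu=\nu\}}$, and $d_\nu\approx d^*_\nu$.
\end{proof}

\subsection{The central limit theorem}\label{sec:clt}
All quantities are evaluated at $d^*$ unless stated otherwise. We regard $\Gamma^{\zeta\zeta}$, $\Gamma^{uu}$ and $\Gamma^{\zeta u}$ as vectors indexed by $\nu$. Their entries decay geometrically, so terms with $|\nu|>L$ are negligible. Note that $J_{\mu\nu}=\av{N^\top S_\mu N}_\nu$ and that $\tilde J$ is symmetric.

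\begin{lem}\label{lem:var}
Up to errors $O_\prec(T^{-1/2})$,
\[
s^{gg}=J^\top\Gamma^{\zeta\zeta},\qquad s^{uu}=J\Gamma^{uu},\qquad s^{ug}=\tilde J\Gamma^{\zeta u}.
\]
\end{lem}
\begin{proof}
The entries of $J$ and $\tilde J$ are averages of inner products of product vectors. By \eqref{eq:conc}, it thus suffices to prove the identities in expectation. From $\partial_i\cG=-\cG\cA_i\cG$,
\begin{gather*}
\partial_iN=-VZ_i^\top N-NW_iU,\qquad\partial_ig=N^\top Z_iG^\top a-U^\top W_i^\top g,\\
\partial_i\hat u=Nu_i-VZ_i^\top\hat u-NW_iUu.
\end{gather*}
By \eqref{eq:sums} and Lemma \ref{lem:local}, $\sum_i\zeta_i^\top NW_i=a^\top+O_\prec(T^{-1})$. Also, $\sum_iZ_iV^\top\zeta_i$ is a crossing sum, and $\sum_i(\partial_iN)u_i$ is the lower block of $\cG\chi$. Therefore,
\[
\sum_i\zeta_i^\top\partial_iN=-g^\top+O_\prec(T^{-1}),\qquad\sum_i(\partial_iN)u_i\prec T^{-1}.
\]
Now apply \eqref{eq:ibp} to the first factor in each of
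\[
0=\zeta^\top NS_\nu g,\qquad s^{uu}_\nu=u^\top N^\top S_\nu\hat u,\qquad s_\nu^{ug}=u^\top N^\top S_\nu g,
\]
where the first identity uses $Z^\top N=O$. Up to $O_\prec(T^{-1/2})$, this gives
\begin{gather*}
\E s^{gg}_\nu=\E\sum_i\zeta_i^\top NS_\nu\partial_ig,\qquad
\E s^{uu}_\nu=\E\sum_iu_i^\top N^\top S_\nu\partial_i\hat u,\\
\E s^{ug}_\nu=\E\sum_iu_i^\top N^\top S_\nu\partial_ig.
\end{gather*}
The terms $U^\top W_i^\top g$ and $VZ_i^\top\hat u$ produce crossing sums. The term $NW_iUu$ produces $\sum_\mu J_{\nu\mu}\Gamma_\mu^{uw}Uu$, which is $O_\prec(T^{-1/2})$ by Lemma \ref{lem:local}. By \eqref{eq:sums}, the remaining terms are, respectively,
\[
\sum_\mu J_{\mu\nu}\Gamma_\mu^{\zeta z}G^\top a,\qquad\sum_\mu J_{\nu\mu}\Gamma_\mu^{uu},\qquad\sum_\mu\tilde J_{\mu\nu}a^\top G\Gamma_\mu^{zu}.
\]
Lemma \ref{lem:local} allows us to replace $G$ by $M^{-1}$ in them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
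\emph{Step 1: the variance.} Let
\[
\mathcal Q(N)=(\Gamma^{\zeta\zeta})^\top J\Gamma^{uu}+(\Gamma^{\zeta u})^\top\tilde J\Gamma^{\zeta u},\qquad\sigma_T^2=\E\mathcal Q(N),
\]
with sums over all lags. For fixed $N$, Wick's formula shows that $\mathcal Q(N)$ is the variance of $\sqrt T\tilde\zeta^\top N\tilde u$, where $(\tilde\zeta,\tilde u)$ is centered Gaussian with the covariance of $(\zeta,u)$. Hence, $\mathcal Q$ is a positive semidefinite quadratic form, and it is at most $C\|N\|^2$. Lemma \ref{lem:inv} gives $\sigma_T^2\le C$. By Jensen's inequality and Lemma \ref{lem:local}, $\sigma_T^2\ge\mathcal Q(\bar N)=\mathcal Q(I)+o(1)$. Since $\zeta_i^\top u_i=0$, fourth cumulants do not enter the variance of $\zeta^\top u$, so $\mathcal Q(I)=\sigma_{0T}^2$. By \eqref{eq:conc}, $\mathcal Q(N)-\sigma_T^2\prec T^{-1/2}$.

\emph{Step 2: normality at $d^*$.} We use Stein's method in the manner of \citet{Chatterjee}. Write
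\[
F=\sqrt T\,a^\top Uu=\sum_i\varepsilon_ih_i,\qquad h_i=\sqrt T\,\ba^\top\cG\bu_i=\sqrt T\,g^\top u_i.
\]
Let $\phi=e^{\mathrm ixF}$, with $x$ in a bounded interval. By \eqref{eq:stein},
\begin{equation}\label{eq:cf}
\E[F\phi]=\E\Big[\phi\sum_i\partial_ih_i\Big]+\mathrm ix\,\E\Big[\phi\sum_ih_i\partial_iF\Big]+O\Big(\sum_i\|\partial_i^2(h_i\phi)\|_{L^2}\Big).
\end{equation}
The first sum is $-\sqrt T\ba^\top\cG\chi\prec T^{-1/2}$. Next,
\[
\partial_iF=h_i-\sqrt T\ba^\top\cG\cA_i\omega=\sqrt T(g^\top u_i+a^\top GZ_i^\top\hat u-g^\top W_iUu).
\]
By \eqref{eq:sums} and Lemmas \ref{lem:local} and \ref{lem:var},
\begin{align*}
\sum_ih_i\partial_iF&=\sum_\nu\{\Gamma^{uu}_\nu s^{gg}_\nu+a^\top G\Gamma^{zu}_\nu s^{ug}_\nu-(Uu)^\top\Gamma^{wu}_\nu s^{gg}_\nu\}\\
&=\sigma_T^2+O_\prec(T^{-1/2}).
\end{align*}

For the remainder in \eqref{eq:cf}, put $\beta_i=|u_i|+|\zeta_i|+T^{-1/2}\varpi_i$. Then $\beta_i\le CT^{-1/2}$ and $\sum_i\beta_i^2\le C$. We have the exact relations
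\[
\ba^\top\cM\bu_i=0,\qquad\cA_i\cM\bu_i=0,\qquad|\ba^\top\cM\cA_i|=|\zeta_i|.
\]
Write $\cG=\cM+(\cG-\cM)$, insert the singular value decomposition of $\cA_i$, and use Lemma \ref{lem:local}. This gives
\[
h_i\prec\beta_i,\quad\partial_iF\prec\beta_i,\quad\ba^\top\cG\cA_i\prec\beta_i,\quad\cA_i\cG\bu_i\prec T^{-1}\beta_i,\quad\cA_i\omega\prec T^{-1}.
\]
Consequently,
\begin{align*}
\partial_ih_i&=-\sqrt T\ba^\top\cG(\cA_i\cG\bu_i)\prec T^{-1/2}\beta_i,\\
\partial_i^2h_i&=2\sqrt T(\ba^\top\cG\cA_i)\cG(\cA_i\cG\bu_i)\prec T^{-1/2}\beta_i^2,\\
\partial_i^2F&=2\partial_ih_i+2\sqrt T(\ba^\top\cG\cA_i)\cG(\cA_i\omega)\prec T^{-1/2}\beta_i.
\end{align*}
The product rule gives $\partial_i^2(h_i\phi)\prec T^{-1/2}\beta_i^2$, so the remainder is $O_\prec(T^{-1/2})$. The characteristic function $f_T$ of $F$ thus satisfies $f_T'(x)=-\sigma_T^2xf_T(x)+o(1)$ locally uniformly. Therefore, $f_T(x)-e^{-\sigma_T^2x^2/2}\to0$.

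\emph{Step 3: estimated weights and variance.} By Lemmas \ref{lem:inv} and \ref{lem:d}, $\|\cL(\hat d)^{-1}-\cL(d^*)^{-1}\|=O_p(T^{-3/4})$. As $|u|=O_p(1)$, replacing $d^*$ by $\hat d$ changes $F$ by $o_p(1)$. It changes the entries of $s^{gg},s^{uu},s^{ug},J,\tilde J$ by $O_p(T^{-3/4})$ uniformly. The identities of Lemma \ref{lem:var} therefore hold at $\hat d$ with errors $o_p(T^{-1/3})$. For every $P$, we have $\|P^\dagger\|\le T^{1/4}$ and $\|PP^\dagger P-P\|\le T^{-1/4}$. Since $\|J\|+\|\tilde J\|=O_p(L)$, it follows that $\hat\sigma^2=\mathcal Q(N)+o_p(1)=\sigma_T^2+o_p(1)$.
\end{proof}

\subsection{Results for the SVAR model}
\begin{proof}[Proof of Lemma \ref{lem:iv}]
Split the rows after row $j$. Let $P_1$ and $P_2$ be the upper and lower parts of columns $n_1,\ldots,n_j$ of $B$. The zero restrictions give $P_1=Q_{11}R$ and $P_2=Q_{21}R$ for an upper-triangular $R$. Hence, $D=P_2P_1^{-1}=Q_{21}Q_{11}^{-1}$ is bounded. Multiplying the reduced form by $(-D,I)$ clears those $j$ columns and gives the last $k-j$ rows of \eqref{eq:iv}, with error $(-D,I)e_t$. The first $j$ rows are identities. The last column of $D$ equals that of $Q_{21}$, because $Q_{11}$ is unit lower triangular. Since $(I-A_0)Q=I$, the first row of $(-D,I)$ is row $j+1$ of $I-A_0$.

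Finally, $M_j=\E[X_tX_t^\top]P^\top$, where $P$ is the identity with row $n_l$ replaced by row $l$ of $B$ for $l\le j$. After a permutation, $P$ is block triangular with diagonal blocks $P_1$ and $I$, so $\|P^{-1}\|\le C$. The spectral density of $Y_t$ is bounded below by Assumption \ref{as:model}, and hence so is $\E[X_tX_t^\top]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:svar}]
In both systems, the instruments involve only $\varepsilon_s$ with $s<t$, and the errors only $\varepsilon_s$ with $s\ge t$. For \eqref{eq:sys2}, $M$ is block lower triangular with diagonal blocks $M_0$ and $M_j$. Thus, Assumption \ref{as:mom} follows from Assumption \ref{as:model} and Lemma \ref{lem:iv}.

For \eqref{eq:sys1}, the error is a combination of the components of $e_t$ in which $e_{i,t}$ has coefficient one. Hence, $\sigma_{0T}^2=\Var[u_t]\Var[a^\top M_j^{-1}X_{t-1}]\ge c$, and (i) follows from Theorem \ref{thm:main}.

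For \eqref{eq:sys2}, group the first $kp$ coordinates with the rows $\alpha=1$, and the other $kp$ with the rows $\alpha=2$. Then $\cV_1$ and $\cV_2$ are bounded and block lower triangular. Their diagonal blocks are the corresponding operators of \eqref{eq:sys1} for the indices $0$ and $j$. These satisfy \eqref{eq:decay}, and therefore so do $\cV_1$ and $\cV_2$, with other constants. The proof of Theorem \ref{thm:main} applies and gives (ii). Part (iii) is the bound $\rho\le Cr/T$ that follows \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias} and Example \ref{eg:bias}]
Here $\rho\to0$ and $\sum_\nu|d_\nu^*|=O(T^{-1/2})$. Expanding $\cL(0)^{-1}$ around $\cL(d^*)^{-1}$ gives
\[
a^\top\{\hat\theta(0)-\hat\theta(d^*)\}=-\sum_\nu d_\nu^*\,g^\top S_\nu\hat u+O_p(T^{-1}).
\]
Since $N=(I-S(d^*))^{-1}(I-WU)$, the matrix $N-I$ is the sum of a matrix of norm $o(1)$ and a matrix of norm $O_p(1)$ and rank at most $r$. Thus, the entries of $J$ and $\tilde J$ are uniformly within $o_p(1)$ of their values at $N=I$. This gives $\sigma_T^2-\sigma_{0T}^2\to0$. By Lemma \ref{lem:var}, it also gives $g^\top S_\nu\hat u=\Gamma_\nu^{\zeta u}+o_p(1)$ uniformly in $|\nu|\le L$. Step 3 above completes the proof of the proposition.

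In the example, $j=1$ and $Td_l^*=kb^{|l|}+O(e^{-c|l|})$. We have $\Gamma_l^{zu}=0$ for $l\le0$, and
\[
\sum_{l\ge1}b^l\Gamma_l^{zu}=b\,\big(\varrho/(1-b^2),\ 1/(1+b^2),\ 0,\ldots,0\big)^\top.
\]
Moreover, $a^\top M^{-1}$ is $b^{-1}$ times the first row of $\Var[Y_t]^{-1}$. The leading $2\times2$ block of $\Var[Y_t]$ has diagonal entries $1/(1-b^2)$ and off-diagonal entries $\varrho/(1+b^2)$. Multiplying out gives the stated mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the models.} Let $\gamma=1+\epsilon/2$, let $s>0$ be a small constant, and put $j=\lceil\gamma s^2T\rceil$ and $k=2j+1$. Write $Y_t=(Y_t^a;Y_{j+1,t};Y_t^b)$ with $Y_t^a,Y_t^b\in\R^j$. For $\|\Delta\|\le3s$ and $e_t\sim N(0,I_k)$, let
\[
Y_t^a=s(I-\Delta)Y_{t-1}^b+e_t^a,\qquad Y_{j+1,t}=sY_{1,t-1}^b+e_{j+1,t},\qquad Y_t^b=e_t^b.
\]
Take $n_l=j+1+l$. All leading minors of $I-\Delta$ are nonzero, so these $j$ columns of $B$ have an LU decomposition. Complete its lower factor to $Q$ with columns of the identity. This gives a structural form satisfying both assumptions, with
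\[
\tau:=(A_0)_{j+1,j}=\{(I-\Delta)^{-1}\}_{1j}.
\]
The matrix $sM_j^{-1}$ is within $O(s)$ of the projection onto the last $j$ coordinates. The autocovariances of $Y_t$ are within $O(s)$ of those of $e_t$ and vanish beyond lag one. Hence, $K$ has a bounded number of nonzero entries, and
\[
K_{ll'}=\frac{j}{Ts^2}\{1_{\{l=l'=0\}}+O(s)\}.
\]
For small $s$ and large $T$, we therefore have $\rho_j\le1+\epsilon$, $k\le\epsilon T$ and $\sigma^2:=\gamma/(1+3s)^2>1$.

\emph{Step 2: a more informative experiment.} In this proof, $G$ with any decoration is a $j\times j$ matrix of independent $N(0,1/j)$ entries. The matrix $\mathsf Y=(Y_{-1}^b,\ldots,Y_{T-1}^b)$ has norm at most $(1+3s)\sqrt T$ with probability tending to one. On this event, the data can be simulated from an observation $\Delta+\sigma G_0$. Indeed, we add to $s(I-\Delta-\sigma G_0)\mathsf Y$ independent Gaussian rows with covariance $I-s^2\sigma^2j^{-1}\mathsf Y^\top\mathsf Y\succeq0$. It thus suffices to consider randomized estimators based on $\Delta+\sigma G_0$.

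Take the prior $\Delta=sG$, under which $\|\Delta\|\le3s$ with probability tending to one. The observation is a multiple of a matrix $\tilde G$ whose entrywise correlation with $G$ is $\lambda=s/(s^2+\sigma^2)^{1/2}$.

\emph{Step 3: Gaussian limits.} For a word $\mathsf w$ in finitely many independent matrices of this type, let $x_{\mathsf w}$ be the last column of the corresponding product. We claim that, for finitely many distinct nonempty words, the first coordinates of $\sqrt jx_{\mathsf w}$ converge to independent standard normal variables.

Generate the columns in order of word length, conditioning as in \citet{Bolthausen}. Suppose that those generated so far, including that of the empty word, are orthonormal up to $o_p(1)$. To apply a matrix to $x_{\mathsf w}$, split $x_{\mathsf w}$ into its projection on the vectors to which this matrix was applied before and a remainder. The projection has coefficients $o_p(1)$. The normalized remainder is mapped to an $N(0,I/j)$ vector independent of the past. By induction, the column of each nonempty word is its own independent Gaussian vector plus an $o_p(1)$ combination of such vectors. This preserves approximate orthonormality and proves the claim.

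Put $P_l(G)=\sqrt j(G^l)_{1j}$, so that $\sqrt j\tau=\sum_{l\ge1}s^lP_l(G)$ when $\|G\|\le3$. By invariance under simultaneous permutations of rows and columns, $\E[P_l(G)^2;\|G\|\le3]\le2\cdot9^l$. The claim therefore gives
\begin{equation}\label{eq:joint}
(P_l(G),\sqrt j\tau)\to^d\Big(\xi_l,\sum_{n\ge1}s^n\xi_n\Big)
\end{equation}
for i.i.d. standard normal $\xi_n$.

Next, write $G=\lambda\tilde G+(1-\lambda^2)^{1/2}G'$, and define $G^*$ in the same way from an independent copy of $G'$. By the claim, $P_l(\tilde G)$, $P_l(G)-\lambda^lP_l(\tilde G)$ and $P_l(G^*)-\lambda^lP_l(\tilde G)$ are asymptotically independent and normal. For bounded continuous $f$, put $\bar f(y)=\E f(\lambda^ly+(1-\lambda^{2l})^{1/2}\xi_1)$. Then
\begin{equation}\label{eq:cond}
\E[f(P_l(G))\mid\tilde G]-\bar f(P_l(\tilde G))\to0\quad\text{in }L^2.
\end{equation}
Indeed, its second moment is the expected product of $f(P_l(G))-\bar f(P_l(\tilde G))$ and $f(P_l(G^*))-\bar f(P_l(\tilde G))$, which tends to zero.

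\emph{Step 4: two priors.} Let $b=\lambda^{-l}$ and $\mu=bs^l=(s^2+\sigma^2)^{l/2}$. As $\sigma>1$, we can fix $l$ so that $\mu/2>x+3$. Let $f(y)=\min\{e^{by-b^2/2},f_0\}$, with $f_0$ so large that $\E f(\xi_1)\ge0.99$. Then $\bar f(y)\le e^{y-1/2}$. The limit of $\sqrt j\tau$ in \eqref{eq:joint} has variance below one, and weighting by $e^{b\xi_l-b^2/2}$ shifts its mean to $\mu$.

Suppose that some estimator has $\sup\Prob(\sqrt T|\hat\tau-\tau|>x)\le1/4$ along a subsequence. Let $\pi(\tilde G)$ be the conditional probability that $\sqrt j\hat\tau>\mu/2$. Since $j\le T$, \eqref{eq:joint} gives
\[
\E\pi\le0.26+o(1),\qquad\E[f(P_l(G))\pi]\ge0.75\cdot0.98-o(1).
\]
On the other hand, \eqref{eq:cond} gives
\[
\E[f(P_l(G))\pi]\le\E\pi+\E(e^{\xi_1-1/2}-1)_++o(1)\le0.26+0.39+o(1).
\]
As $0.735>0.65$, this is a contradiction.
\end{proof}

\appendix
\section{Appendix: Results quoted from probability theory}
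The first result is the concentration property of product measures satisfying a Poincar\'e inequality; see \citet{AS} and \citet{Ledoux}. Its constants do not depend on the number of variables, so it extends by truncation to the countable families used above.

\begin{prop}\label{prop:conc}
Under Assumption \ref{as:model}-(i), every locally Lipschitz function $f$ of the $\varepsilon_i$ satisfies $\|f-\E f\|_{L^n}\le Cn\|\,|\nabla f|\,\|_{L^n}$ for $n\ge2$. If $f$ is $1$-Lipschitz, then $\Prob(|f-\E f|>x)\le Ce^{-cx}$.
\end{prop}

For the second result, let $\mathcal X=\mathcal X_0+\sum_i\varepsilon_i\mathcal X_i$ be a finite sum with deterministic symmetric $D\times D$ coefficients and independent $\varepsilon_i$ of mean zero and variance one. Let $\mathcal X_{\rm G}$ be the same sum with standard Gaussian variables. Let $\mathcal X_{\rm free}=\mathcal X_0\otimes1+\sum_i\mathcal X_i\otimes(\ell_i+\ell_i^*)$, where the $\ell_i+\ell_i^*$ form a free semicircular family. Put
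\[
\varsigma^2=\Big\|\sum_i\mathcal X_i^2\Big\|,\qquad v=\sup_{|x|=1}\Big\|\sum_ix_i\mathcal X_i\Big\|_F,\qquad\bar R^2=\E\max_i\|\varepsilon_i\mathcal X_i\|^2.
\]

\begin{prop}\label{prop:free}
The following hold with universal constants.
\begin{itemize}
\item[(i)] \citep[Theorem 2.1]{BBH} With probability at least $1-e^{-x^2}$, the spectrum of $\mathcal X_{\rm G}$ lies within distance $C\{(v\varsigma)^{1/2}\log^{3/4}D+vx\}$ of that of $\mathcal X_{\rm free}$.
\item[(ii)] \citep[spectrum universality, unbounded case]{BH} If $\bar R\log^3D\le c\varsigma$, the expected Hausdorff distance between the spectra of $\mathcal X$ and $\mathcal X_{\rm G}$ is at most $C(v\log^{1/2}D+\bar R^{1/6}\varsigma^{5/6}\log D)$.
\end{itemize}
\end{prop}

\begin{thebibliography}{99}
\bibitem[Aida and Stroock(1994)]{AS} Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Mathematical Research Letters} 1, 75--86.
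\bibitem[Bandeira et al.(2023)]{BBH} Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae} 234. arXiv:2108.06312.
\bibitem[Bolthausen(2014)]{Bolthausen} Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics} 325, 333--366.
\bibitem[Brailovskaya and van Handel(2024)]{BH} Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis} 34. arXiv:2201.05142.
\bibitem[Cha(2024)]{Cha} Cha, J. (2024). Local projections inference with high-dimensional covariates without exact sparsity. arXiv:2402.07743.
\bibitem[Chatterjee(2009)]{Chatterjee} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields} 143, 1--40.
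\bibitem[Haagerup and Thorbj{\o}rnsen(2005)]{HT} Haagerup, U. and Thorbj{\o}rnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Annals of Mathematics} 162, 711--775.
\bibitem[Krampe et al.(2023)]{KPT} Krampe, J., Paparoditis, E. and Trenkler, C. (2023). Structural inference in sparse high-dimensional vector autoregressions. \emph{Journal of Econometrics} 234. arXiv:2007.15535.
\bibitem[Ledoux(2001)]{Ledoux} Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\bibitem[Lehner(1999)]{Lehner} Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{American Journal of Mathematics} 121, 453--486.
\bibitem[Mikusheva and S{\o}lvsten(2024)]{MS} Mikusheva, A. and S{\o}lvsten, M. (2024). Linear regression with weak exogeneity. arXiv:2308.08958.
\bibitem[Pope(1990)]{Pope} Pope, A. L. (1990). Biases of estimators in multivariate non-Gaussian autoregressions. \emph{Journal of Time Series Analysis} 11, 249--258.
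\bibitem[Rubio-Ram\'irez et al.(2010)]{RWZ} Rubio-Ram\'irez, J. F., Waggoner, D. F. and Zha, T. (2010). Structural vector autoregressions: theory of identification and algorithms for inference. \emph{Review of Economic Studies} 77, 665--696.
\bibitem[Shimokawa and Fujimori(2025)]{SF} Shimokawa, M. and Fujimori, K. (2025). Identification and estimation of structural vector autoregressive models via LU decomposition. arXiv:2503.12378.
\bibitem[Sims(1980)]{Sims} Sims, C. A. (1980). Macroeconomics and reality. \emph{Econometrica} 48, 1--48.
\bibitem[Xia et al.(2024)]{XWN} Xia, E., Wainwright, M. J. and Newey, W. (2024). Instrumental variables: a non-asymptotic viewpoint. arXiv:2410.02015.
\end{thebibliography}
\end{document}
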